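# The Least Number of Locations Behind a Reinforced Urn Process.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spanò and Muliere obtained the discrete Reinforced Urn Process as the sequence of "islands" visited by a process on a continuous space, driven by Blackwell-MacQueen urns. Such an urn, of total weight $\theta$, creates about $\theta\log n$ distinct locations in $n$ draws. We determine how far other Pitman urns can reduce this number while leaving the law of the islands exactly unchanged. For a Pólya urn with finitely many colors, at least two, and smallest initial proportion $p_*$, the answer is $c_*\log n+O(1)$, where
$$c_*=\frac{\theta p_*}{-\log(1-p_*)}<\theta .$$
The lower bound holds for all Pitman urns, and an exchangeable urn attains it with an error bounded in mean. Every larger multiple of $\log n$, and every order of growth $n^\alpha$ with $0<\alpha<1$, is attained as well.

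*Key words:* Reinforced processes, species sampling, Pólya's urn, random partitions, Dirichlet distribution

## 1 Introduction.

Pólya's urn can be produced by coloring a finer urn. Draw from a Blackwell-MacQueen (1973) scheme of total weight $\theta$, and give each new value one of $m$ colors, independently, with probabilities $p_1,\dots,p_m$. The colors then form a Pólya sequence. Spanò and Muliere [15] used this fact to relate the Reinforced Urn Processes (RUP) of Muliere *et al.* (2000) to their own processes based on Pitman sequences (P-RUP).

In their model a particle migrates between islands and rests each time at an exact location. Each island has a Pitman urn, which sends the particle either to a location already reached from that island or to a new one. Their Proposition 4 states that the itinerary of islands is a RUP when all the urns are of Blackwell-MacQueen type and each reaches finitely many islands. In that construction an urn creates $K_n\sim\theta\log n$ locations in $n$ draws (Korwar and Hollander (1973)).

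We ask how many of these locations are needed to produce the itinerary. For every $\theta>0$, every finite $m\ge2$ and every strictly positive probability vector $p$, we prove that:

(i) no Pitman urn producing the same islands can have $K_n$ below $c_*\log n$ by more than a tight error;

(ii) some exchangeable Pitman urn producing the same islands has $\sup_n\mathbb E|K_n-c_*\log n|<\infty$;

(iii) all rates $c\log n$ with $c>c_*$, and all orders $n^\alpha$ with $0<\alpha<1$, also occur.

Thus the Blackwell-MacQueen construction is never the most economical one. Moreover, even the full law of the itinerary cannot distinguish logarithmic from power-law discovery of locations.

The closest earlier results concern the recovery of a random partition from its colorings. Pitman (2018, Corollary 9) showed that all finite colorings together determine an exchangeable partition. His Proposition 10 gives the generating function of $K_n$ in terms of two-colorings, and (i) is a quick consequence of that identity. Our contribution is (ii) and (iii).

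Steif and Tykesson (2019) studied a single two-coloring. They found extensive non-uniqueness for equally likely colors, and asked about the other case. Björnberg *et al.* (2020) proved that stick-breaking models with iid factors are identifiable exactly when the two colors are not equally likely. They also record instances of (ii) and (iii) for $p=(1/2,1/2)$: the frequencies $2^{-j}$ for $\theta=2$, and Brownian excursion lengths, with $\alpha=1/2$, for $\theta=1,2$. For unequal probabilities they give an example of non-uniqueness due to Holroyd. It changes three frequencies, and so does not affect the growth of $K_n$. Their Question 2 asks for natural partitions with the same asymmetric two-coloring as the Poisson-Dirichlet law. We obtain partitions with this coloring, for any finite number of colors, whose small frequencies can be prescribed. The finitely many remaining frequencies come from an existence proof.

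Section 2 recalls the urns, and Section 3 states the main theorem and proves the lower bound. The construction takes three steps. In Section 4 we represent a class of Laplace transforms by signed measures on boundedly many atoms. In Section 5 we remove the signs. In Section 6 we choose the small frequencies which attain the bound. Section 7 concludes.

## 2 Pitman urns and their discrete filtering.

Let a Polish space be partitioned into uncountable Borel sets $A_j$, the islands. A *Pitman urn* (Pitman (1995), (1996)) is a sequence $V=(V_1,V_2,\dots)$ in which each term either repeats an earlier value or takes a new one, with probabilities depending only on the multiplicities of the earlier values in order of appearance. New values are drawn from a diffuse law $\nu$. Consequently the distinct values are iid $(\nu)$ and independent of the partition of $\mathbb N$ induced by the ties. We write $K_n$ for the number of distinct values among $V_1,\dots,V_n$.

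A Pitman urn need not be exchangeable. An exchangeable one is obtained by sampling from $\sum_jP_j\delta_{Y_j}$, where $(P_j)$ is any random probability sequence and the $Y_j$ are iid $(\nu)$, independent of $(P_j)$.

**Definition 1** *A Pitman urn is a lift of the Pólya urn $(\theta,p)$ if the islands containing $V_1,V_2,\dots$ form a Pólya sequence on $\{1,\dots,m\}$ with initial weights $\theta p_1,\dots,\theta p_m$ and unit reinforcement.*

The first draw forces $\nu(A_j)=p_j$. A sample from a random distribution is a lift precisely when the masses of the islands are Dirichlet$(\theta p_1,\dots,\theta p_m)$.

A P-RUP $X$ is built from independent Pitman urns $V^i$, one for each island, and a fixed starting point. At its $k$-th departure from $A_i$ the particle moves to $V^i_k$. A RUP is built in the same way from independent Pólya sequences of islands. Hence, if every urn is a lift, the itinerary of $X$ is the corresponding RUP.

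Throughout, $C$ denotes a finite constant whose value may change.

## 3 The least number of exact locations.

Fix $\theta>0$, $2\le m<\infty$ and a probability vector $p$ with positive entries. Put
$$p_*=\min_jp_j,\qquad a=\theta p_*,\qquad c_*=c_*(\theta,p)=\frac{a}{-\log(1-p_*)} .$$

**Theorem 2** *(i) Every lift of $(\theta,p)$, exchangeable or not, satisfies*
$$\mathbb P(K_n\le c_*\log n-x)\le\theta^a(1-p_*)^x\qquad(n\ge1,\ x\ge0),\tag{1}$$
*and $\liminf K_n/\log n\ge c_*$ a.s.*

*(ii) There is an exchangeable lift such that $K_n/\log n\to c_*$ a.s. and*
$$\sup_n\mathbb E|K_n-c_*\log n|<\infty .$$

*(iii) For each $c>c_*$ there is an exchangeable lift with $K_n/\log n\to c$ a.s. For each $\alpha\in(0,1)$ there is an exchangeable lift for which $K_n/n^\alpha$ has an a.s. finite and positive limit.*

**Proof of (i).** Compute in two ways the probability that the first $n$ draws miss an island of probability $p_*$:
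$$\mathbb E(1-p_*)^{K_n}=\prod_{k=0}^{n-1}\Big(1-\frac a{\theta+k}\Big)\le\Big(1+\frac n\theta\Big)^{-a}\le\theta^a(1-p_*)^{c_*\log n}.$$
Markov's inequality gives (1). The Borel-Cantelli lemma along $n=2^k$, together with the monotonicity of $K_n$, gives the a.s. bound. ■

Parts (ii) and (iii) are proved in Section 6. We first draw the consequence for the whole process. For an urn with only one destination, every Pitman urn supported on that island is a lift, including a constant sequence, and we set $c_*=0$.

**Corollary 3** *Let $Y$ be a RUP on finitely many islands, each reachable from every other, with urns $(\theta_i,p^i)$. Put $C_*=\sum_ic_*(\theta_i,p^i)$, and let $K_n(X)$ count the distinct values among $X_0,\dots,X_n$.*

*Every P-RUP $X$ whose itinerary has the law of $Y$ satisfies $\liminf K_n(X)/\log n\ge C_*$ a.s. There is one, with exchangeable urns, such that $K_n(X)/\log n\to C_*$ a.s. and $K_n(X)-C_*\log n$ is tight. For each $\alpha\in(0,1)$ there is another for which $K_n(X)/n^\alpha$ has an a.s. finite and positive limit.*

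**Proof.** The process $Y$ is a mixture of irreducible finite Markov chains with independent Dirichlet rows. So the number $n_i$ of departures from $i$ before time $n$ is such that $n_i/n$ has a positive limit a.s. In particular the itinerary reveals the islands of all the terms of $V^i$, and each $V^i$ must be a lift.

By diffuseness, $K_n(X)=1+\sum_iK^i_{n_i}$ a.s., where $K^i$ refers to the urn $V^i$. The a.s. statements follow from Theorem 2. For urns with one destination, use a constant sequence or Pitman's two-parameter urn with index $\alpha$. Tightness follows from $K^i_{\lceil\varepsilon n\rceil}\le K^i_{n_i}\le K^i_n$, which holds with probability close to one for small $\varepsilon$ and large $n$. ■

**Remark 1.** The proof of (i) applies to any single island. For a Pólya urn with infinitely many destinations we may let its probability tend to zero, and obtain $\liminf K_n/\log n\ge\theta$. The finiteness assumption in Proposition 4 of [15] is therefore exactly the condition under which the rate $\theta\log n$ can be improved.

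**Remark 2.** Remark 2 of [15] associates the sufficiency of island counts with Blackwell-MacQueen urns. Theorem 2 shows that this characterization fails for any one fixed finite system of islands. For all our lifts, the next island depends on the past islands only through their counts.

## 4 A reduction to finitely many atoms.

### 4.1 Colored configurations.

A *configuration* $\omega$ is a finite or countable multiset of positive numbers, called atoms, with finite sum $|\omega|$. Give its atoms iid colors $\xi_x$ with law $p$, and put
$$Z(\omega)=\sum_{x\in\omega}x\,\mathbf e_{\xi_x}\in\mathbb R_+^m .$$
We consider differences $\mu$ of positive measures on configurations which integrate $e^{-C|\omega|}$ for some $C$. The Laplace transform of the image of $\mu$ under coloring is
$$\hat\mu(t)=\int\prod_{x\in\omega}\Big(\sum_{i=1}^mp_ie^{-t_ix}\Big)\,\mu(d\omega).$$
Write $\mu\equiv\mu'$ if the images agree, that is, if $\hat\mu(t)=\hat\mu'(t)$ for all large real $t_1,\dots,t_m$.

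Convolution $*$ refers to the union of configurations, and multiplies transforms. The relation $\equiv$ is preserved by convolution and dilation. Since $|\omega|$ is the sum of the coordinates of $Z(\omega)$, it is also preserved by restriction to $\{|\omega|\le r\}$ and, for finite measures on nonempty configurations, by the normalization $\omega\mapsto\omega/|\omega|$.

Let $\mathcal G$ be the law of the Poisson process with intensity $\theta e^{-x}dx/x$. Then
$$\hat{\mathcal G}(t)=\prod_{i=1}^m(1+t_i)^{-\theta p_i}.\tag{2}$$
The normalization of $\mathcal G$ is the Poisson-Dirichlet law $\mathrm{PD}(\theta)$, under which $Z$ is Dirichlet$(\theta p)$.

### 4.2 Functions of weighted power sums.

We use the variables $z_i=\log t_i$. A *half-strip* is a set $\Omega=\{\operatorname{Re}z>u,\ |\operatorname{Im}z|<v\}$ with $u\ge1$ and $\pi/2<v<\pi$. Write $\Psi\in\mathcal H_n$ if, for some half-strip and some $\gamma>0$, the function $\Psi$ is holomorphic and bounded on $\Omega^n$ and
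$$|\partial_j\Psi(z)|\le Ce^{-\gamma\operatorname{Re}z_j},\qquad j=1,\dots,n.\tag{3}$$
We shall shrink $\Omega$ and $\gamma$ finitely many times without comment. With this convention $\mathcal H_n$ is an algebra, closed under differentiation by Cauchy's estimates.

By (3), $\Psi$ extends to $(\Omega\cup\{\infty\})^n$, and replacing $z_j$ by $\infty$ changes it by $O(e^{-\gamma\operatorname{Re}z_j})$, uniformly in the other variables. Derivatives involving a variable equal to $\infty$ vanish. The other derivatives commute with this limit.

**Definition 4** *A function $F\in\mathcal H_m$ is admissible if, on some $\Omega^m$, it is a locally uniform limit of polynomials in the weighted power sums $\pi_r(z)=\sum_ip_iz_i^r$, $r\ge1$. A function of $t$ is admissible if it equals such an $F(\log t_1,\dots,\log t_m)$ for large real $t$.*

Admissible functions form an algebra. For $\Psi\in\mathcal H_n$ and iid colors $\xi_j$, define
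$$\mathsf M\Psi(z_1,\dots,z_m)=\mathbb E\,\Psi(z_{\xi_1},\dots,z_{\xi_n}).$$
This function is admissible. Indeed, by Runge approximation $\Psi$ is a locally uniform limit of polynomials on the convex domain $\Omega^n$, and $\mathsf M$ sends monomials to products of the $\pi_r$. We need a converse, with a number of variables independent of the function.

**Proposition 5** *There is an integer $N=N(p)$ such that every admissible function equals $\mathsf M\Psi$ for some $\Psi\in\mathcal H_N$.*

For uniform $p$, admissible functions are symmetric. For general $p$ even the polynomial algebra generated by the $\pi_r$ is intricate (see Etingof and Rains (2016)). We avoid describing it, by matching Taylor expansions along successive diagonals, in the spirit of the composite function theorem of Glaeser (1963).

Call $F$ *$(k,M)$-flat* if all its derivatives of order less than $M$, including $F$ itself, vanish at every point of $(\Omega\cup\{\infty\})^m$ whose finite coordinates take at most $k$ distinct values.

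**Lemma 6** *Given $1\le k\le m$ and $M\ge1$, there are integers $M'$ and $n$, depending only on $p,k,M$, with the following property. If $F$ is admissible and $(k-1,M')$-flat, then $F-\mathsf M\Psi$ is $(k,M)$-flat for some $\Psi\in\mathcal H_n$.*

**Proof.** *Step 1: Taylor expansions.* Let $\Phi$ be the set of maps $\varphi:\{1,\dots,m\}\to\{0,\dots,k\}$ whose range contains $1,\dots,k$. The *type* of $\varphi$ is the vector $s=(s_1,\dots,s_k)$, where $s_l=\sum_{\varphi(i)=l}p_i$. For $w\in\Omega^k$ put $w_0=\infty$ and $w_\varphi=(w_{\varphi(1)},\dots,w_{\varphi(m)})$. For $\tau\in\mathbb C^m$ put
$$c^\varphi_{l,r}(\tau)=\sum_{\varphi(i)=l}p_i\tau_i^r,\qquad1\le l\le k,\quad1\le r<M .$$
We claim that for each type $s$ there is a polynomial $Q_s(w;c)$ in $c=(c_{l,r})$ such that
$$F(w_\varphi+\tau)=Q_s(w;c^\varphi(\tau))+O(|\tau|^M)\qquad\text{for all }\varphi\text{ of type }s,\tag{4}$$
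locally uniformly in $w$. Here $\infty+\tau_i=\infty$. Moreover, the degree of $Q_s$ is bounded in terms of $p,k,M$, and its coefficients are fixed linear combinations of the functions $\partial^\beta F(w_\varphi)$ with $\varphi\in\Phi$ and $|\beta|<M$.

To see this, let $J_s$ be the linear map which sends a polynomial $Q(c)$ to the family of polynomials $Q(c^\varphi(\tau))$, truncated below degree $M$ and indexed by the maps $\varphi$ of type $s$. Its range is finite dimensional, hence closed. Temporarily replace the infinite coordinates of $w_\varphi+\tau$ by a common value $\zeta\in\Omega$. At the resulting point,
$$\pi_r=\Big(1-\sum_ls_l\Big)\zeta^r+\sum_l\Big(s_lw_l^r+\sum_{1\le j\le r,\ j<M}\binom rjw_l^{r-j}c^\varphi_{l,j}(\tau)\Big)+O(|\tau|^M).$$
This is the same polynomial in $c^\varphi$ for all $\varphi$ of type $s$. So the family of Taylor polynomials of any polynomial in the $\pi_r$ lies in the range of $J_s$. By admissibility the same holds for $F$, and it remains true as $\zeta\to\infty$. A fixed linear right inverse of $J_s$ on its range now gives the claim.

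*Step 2: the coefficients.* There are finitely many types. For each type $s$ choose a polynomial $\ell_s$ on $\mathbb C^k$ which equals $1/(k!\,s_1\cdots s_k)$ at $s$ and vanishes at all other types. Let $d\ge1$, depending only on $p,k,M$, bound $\deg\ell_s+\deg Q_s$ for all $s$. Set
$$L=dM^2+M,\qquad M'=M+L,\qquad n=k+d,\qquad\Delta(w)=\prod_{j<l}(w_j-w_l).$$
Let $q(w)$ be a coefficient of some $Q_s$. It belongs to $\mathcal H_k$. Since $F$ is $(k-1,M')$-flat, $q$ vanishes when some $w_l=\infty$, and vanishes to order at least $L$ on each diagonal $w_j=w_l$. Therefore
$$q=\Delta^L\tilde q,\qquad\tilde q\text{ holomorphic},\qquad|\tilde q(w)|\le Ce^{-\gamma\max_l\operatorname{Re}w_l}.\tag{5}$$
Indeed, $q$ satisfies this bound by (3). Each exact division by a factor $w_j-w_l$ preserves it on a smaller half-strip, directly away from the diagonal and by Cauchy's estimate near it.

*Step 3: the function $\Psi$.* For distinct $w_1,\dots,w_k$ and $0\le r<M$, define
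$$\chi_l(u;w)=e^{-(u-w_l)^2}\prod_{j\ne l}\frac{u-w_j}{w_l-w_j},\qquad H_{l,r}(u;w)=(u-w_l)^r\big[1-(1-\chi_l^M)^M\big],$$
where $j$ ranges over $1,\dots,k$. Then $H_{l,r}(\infty;w)=0$ and
$$H_{l,r}(u;w)=\delta_{jl}(u-w_l)^r+O(|u-w_j|^M)\qquad\text{near }u=w_j.\tag{6}$$
Also, $\Delta^{M^2}H_{l,r}$ is a finite sum of polynomials in $(u,w)$ multiplied by positive powers of $e^{-(u-w_l)^2}$. On $\Omega^{k+1}$ it is thus bounded by
$$C(1+|w|)^Ce^{-|\operatorname{Re}(u-w_l)|}.\tag{7}$$
Put $\bar H_{l,r}=\sum_ip_iH_{l,r}(z_i;w)$ and
$$G(z;w)=\sum_s\ell_s(\bar H_{1,0},\dots,\bar H_{k,0})\,Q_s\big(w;(\bar H_{l,r})_{r\ge1}\big).$$
Expand $G$ into monomials in the $\bar H_{l,r}$. Each has at most $d$ such factors. In each monomial replace the $j$-th factor $\bar H_{l,r}$ by $H_{l,r}(u_j;w)$, and call the resulting sum $\Psi(w,u_1,\dots,u_d)$. By independence,
$$\mathbb E\,\Psi(w,z_{\xi_{k+1}},\dots,z_{\xi_{k+d}})=G(z;w).\tag{8}$$
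By (5), (7) and the choice of $L$, both $\Psi$ and $\Psi/\Delta^M$ extend holomorphically across the diagonals. Each of their terms is $O(e^{-\gamma\operatorname{Re}y})$, with a smaller $\gamma$, for every variable $y$ on which that term depends. By Cauchy's estimates both functions belong to $\mathcal H_n$. They vanish when some $w_l=\infty$.

*Step 4: flatness.* Fix a point $z^0$ whose finite coordinates take at most $k$ values. Group the indices of these coordinates into clusters according to their values, and let $z=z^0+\tau$. In the expectation defining $\mathsf M\Psi(z)$, condition on $\xi_1,\dots,\xi_k$ and put $w_l=z_{\xi_l}$.

If some $w_l=\infty$, the contribution is zero. If all are finite and two of $\xi_1,\dots,\xi_k$ lie in one cluster, the factor $\Delta^M$ makes the contribution $O(|\tau|^M)$. With fewer than $k$ clusters these are the only cases, and $F(z)=O(|\tau|^M)$ by assumption.

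Suppose that there are $k$ clusters and that $\xi_1,\dots,\xi_k$ lie in different ones. Let $\varphi$ give the label $l$ to the cluster of $\xi_l$, and the label $0$ to the infinite coordinates. Let $s$ be its type. Then $z=w_\varphi+\tau'$ with $\tau'=O(|\tau|)$. By (6),
$$\bar H_{l,0}=s_l+O(|\tau|^M),\qquad\bar H_{l,r}=c^\varphi_{l,r}(\tau')+O(|\tau|^M)\quad(r\ge1).$$
By (4) and (8), the conditional expectation is
$$G(z;w)=\frac{F(z)}{k!\,s_1\cdots s_k}+O(|\tau|^M).$$
The denominator does not depend on the labelling. It is the probability that $\xi_1,\dots,\xi_k$ lie in different clusters. Hence in all cases $\mathsf M\Psi(z)=F(z)+O(|\tau|^M)$, as required. ■

**Proof of Proposition 5.** Put $M_m=1$, and let $M_{k-1}$ be the integer $M'$ given by Lemma 6 for $(k,M_k)$. The function $F-F(\infty,\dots,\infty)$ is admissible and $(0,M_0)$-flat. Apply the lemma successively for $k=1,\dots,m$. Each remainder is admissible, and the last one is $(m,1)$-flat, hence zero. Take for $N$ the largest number of variables used. ■

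### 4.3 Signed configurations.

**Corollary 7** *Let $F(t)$ be admissible and real for large real $t$. Then $F=\hat\sigma$, where $\sigma$ is a signed measure on configurations of at most $N$ atoms. Its $j$-atom part is given by a density satisfying, for some $\gamma\in(0,1)$,*
$$|g_j(x_1,\dots,x_j)|\le C\prod_{l=1}^jx_l^{\gamma-1}e^{Cx_l}.\tag{9}$$

**Proof.** Write $F=\mathsf M\Psi$ and regard $\Psi$ as a function of $t_j=e^{z_j}$. Let $E_j$ denote evaluation at $t_j=\infty$. Then
$$\Psi=\sum_{I\subseteq\{1,\dots,N\}}\Psi_I,\qquad\Psi_I=\prod_{j\in I}(1-E_j)\prod_{j\notin I}E_j\,\Psi .$$
For each $j\in I$ we have $|\Psi_I|\le C|t_j|^{-\gamma}$. After decreasing $\gamma$, this gives $|\Psi_I|\le C\prod_{j\in I}|t_j|^{-\gamma}$ with $\gamma<1$.

Let $\mathcal C$ be the boundary, oriented upwards, of a region $\{|t|>r,\ |\arg t|<v\}$ with $v>\pi/2$ whose closure lies in $\exp\Omega$. Put
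$$g_I(x)=(2\pi\mathrm i)^{-|I|}\int_{\mathcal C^I}e^{\sum_{j\in I}t_jx_j}\,\Psi_I(t)\,dt .$$
On the two rays $|e^{tx}|=e^{-|t|x|\cos v|}$, and on the arc $|e^{tx}|\le e^{rx}$. This gives the bound (9) for $g_I$. By Fubini's theorem and Cauchy's formula, the Laplace transform of $g_I$ is $\Psi_I$ at large real arguments. Consequently
$$F(t)=\sum_I\int\prod_{j\in I}\Big(\sum_ip_ie^{-t_ix_j}\Big)g_I(x)\,dx .$$
Take real parts and group the sets $I$ by cardinality. ■

## 5 Prescribing the small frequencies.

For a law $\mathcal T$ on configurations, let $\mathcal T_1$ denote $\mathcal T$ conditioned on $\{|\omega|\le1\}$, and let $\mathcal T^\sharp$ denote the normalization of $\mathcal T_1$.

**Proposition 8** *Let $\mathcal T$ be a probability law on nonempty configurations such that $\mathcal T(|\omega|\le1)>0$ and $\hat{\mathcal T}/\hat{\mathcal G}$ is admissible. Let $\omega^\sharp$ have law $\mathcal T^\sharp$. Then there is a random configuration $\omega^0$, independent of $\omega^\sharp$, with $|\omega^0|<1$ and a finite expected number of atoms, such that*
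$$P=\omega^0\cup(1-|\omega^0|)\,\omega^\sharp\tag{10}$$
*has $Z(P)\sim$ Dirichlet$(\theta p)$.*

Corollary 7 will express $\mathcal T_1$, up to $\equiv$, by a signed density with respect to $\mathcal G_1$. This density may be unbounded. We offset it by adding a density equivalent to zero whose positive part has higher degree. This is where it matters that $N$ does not depend on the function.

**Proof.** *Step 1: two identities.* Suppose that a measure $\sigma$ on boundedly many atoms has densities $g_j$ as in (9). By the multivariate Mecke formula (Last and Penrose (2018), Theorem 4.4), $\sigma*\mathcal G$ has density
$$\sum_j\ \sum_{(x_1,\dots,x_j)}g_j(x_1,\dots,x_j)\prod_{l=1}^j\frac{x_le^{x_l}}\theta\tag{11}$$
with respect to $\mathcal G$. The inner sum is over ordered tuples of distinct atoms of $\omega$. Apply Corollary 7 to $\hat{\mathcal T}/\hat{\mathcal G}$ and restrict to $|\omega|\le1$. We obtain
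$$\mathcal T_1\equiv h\,\mathcal G_1,\tag{12}$$
where $h$ is a constant multiple of (11), with $j\le N$.

Next let $\kappa^+$ be the law of $N+1$ independent standard exponential atoms. Its transform $\big(\sum_ip_i/(1+t_i)\big)^{N+1}$ is admissible. So Corollary 7 gives $\kappa^-\equiv\kappa^+$, where $\kappa^-$ is a signed measure on at most $N$ atoms. Take $\gamma$ valid in both applications of (9), and put $\eta=\gamma/2$. Restrict $\kappa^\pm$ to $|\omega|\le N+1$, dilate by $2^{-k}$, multiply by $2^{-\eta k}$ and sum over $k\ge0$. Convolving with $\mathcal G$ and restricting to $|\omega|\le1$ gives
$$h^+\mathcal G_1\equiv h^-\mathcal G_1 .\tag{13}$$
By (11) we can write
$$h^+(\omega)=\sum_{I\subseteq\omega,\ \#I=N+1}b^+(I),\qquad B(\omega):=h(\omega)+h^-(\omega)=\sum_{I\subseteq\omega,\ \#I\le N}b(I),$$
where, for nonempty $I$ and some $c_0>0$,
$$0\le b^+(I)\le C(\min I)^\eta,\qquad|b(I)|\le C(\min I)^\eta,\tag{14}$$
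$$b^+(I)\ge c_02^{-\eta k}\quad\text{if }I\subset(2^{-k-1},2^{-k}].\tag{15}$$
For (14), the term coming from $h$ is bounded by (9). The $k$-th dilate contributes at most $C2^{-\eta k}(2^k\min I)^\gamma$, and only when $2^k\min I\le N+1$; these bounds sum to at most $C(\min I)^\eta$. For (15), keep only the $k$-th dilate of $\kappa^+$.

*Step 2: positivity.* Consider configurations with $|\omega|\le1$. Let $n_k$ be the number of atoms in $(2^{-k-1},2^{-k}]$, and put
$$W_d=\sum_{k\ge0}2^{-\eta k}(1+n_0+\dots+n_k)^d .$$
Under $\mathcal G$ the sum $n_0+\dots+n_k$ is Poisson with mean $O(k+1)$. Hence every $W_d$ has all moments under $\mathcal G_1$. Grouping subsets by their smallest atom and using Hölder's inequality, we get, for $0<r\le1$,
$$\sum_{1\le\#I\le d,\ \min I\le r}(\min I)^\eta\le\sum_{2^{-k}<2r}2^{-\eta k}(1+n_0+\dots+n_k)^d\le Cr^{\eta/(d+1)}W_{d+1}^{d/(d+1)}.\tag{16}$$
In particular, all the sums in Step 1 converge absolutely in $L^1(\mathcal G_1)$.

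The sequence $2^{-\eta k/d}(n_0+\dots+n_k)$ is the convolution of $2^{-\eta k/d}n_k$ with a summable geometric sequence. Young's inequality in $\ell^d$ with $d=N+1$, followed by (15), gives
$$W_{N+1}\le C\Big(1+\sum_k2^{-\eta k}n_k^{N+1}\Big)\le C\Big(1+\sum_k2^{-\eta k}\binom{n_k}{N+1}\Big)\le C(1+h^+).\tag{17}$$
Put $\varepsilon=\eta/(N+2)$ and $\Lambda=D+h^+$, where $D>1$ is a constant. Use (14), (16) with $d=N$, and (17). Since $N/(N+1)<1$, we can choose $D$ so large that
$$|B|\le\Lambda/4,\qquad\sum_{I\ne\emptyset,\ \min I\le r}|b(I)|\le r^\varepsilon\Lambda/4\quad(0<r\le1).\tag{18}$$
These bounds hold for every configuration with $|\omega|\le1$ and $h^+(\omega)<\infty$, including all finite ones. By (12) and (13),
$$D\,\mathcal G_1\equiv\mathcal T_1+(\Lambda-B)\,\mathcal G_1 .\tag{19}$$
The last term is a positive measure, and its mass is $D-1$.

*Step 3: the remainder has Poisson-Dirichlet tails.* We use the standard size-biased representation (Pitman (2006), Chapters 3 and 4). Under $\mathcal G_1$ we may write $\omega=\{S\tilde P_j:j\ge1\}$, where $S=|\omega|$ is independent of $(\tilde P_j)$, and $(\tilde P_j)$ is a stick-breaking sequence with iid Beta$(1,\theta)$ factors. Put
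$$\omega_J=\{S\tilde P_1,\dots,S\tilde P_J\},\qquad R_J=1-\tilde P_1-\dots-\tilde P_J .$$
Then $\mathbb ER_J^s=(\theta/(\theta+s))^J$ for $s>0$. The configuration $\{\tilde P_j/R_J:j>J\}$ has law $\mathrm{PD}(\theta)$ and is independent of $(S,\tilde P_1,\dots,\tilde P_J)$.

Define the following function of $(S,\tilde P_1,\dots,\tilde P_J)$:
$$y_J=(1-R_J^\varepsilon/4)\Lambda(\omega_J)-B(\omega_J).$$
It is nonnegative by (18), and
$$\Lambda(\omega)-B(\omega)-y_J=\Big(1-\frac{R_J^\varepsilon}4\Big)\big[\Lambda(\omega)-\Lambda(\omega_J)\big]+\frac{R_J^\varepsilon}4\Lambda(\omega)-\big[B(\omega)-B(\omega_J)\big].\tag{20}$$
Every subset of $\omega$ not contained in $\omega_J$ has minimum at most $R_J$. So (20) is nonnegative, by (18) and $b^+\ge0$. It is at most $CR_J^\varepsilon W_{N+2}$, by (18) and by (16) with $d=N+1$. By the Cauchy-Schwarz inequality, its expectation tends to zero geometrically fast.

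Let $\bar y_J=\max_{j\le J}y_j$, $\bar y_0=0$ and $u_J=\bar y_J-\bar y_{J-1}\ge0$. Then $\sum_Ju_J=\Lambda-B$ a.s., and
$$\sum_{J\ge1}J\,\mathbb Eu_J=\sum_{J\ge0}\mathbb E(\Lambda-B-\bar y_J)<\infty .$$
Let $\omega'$ be a random finite configuration with law
$$\frac1{D-1}\sum_{J\ge1}\mathbb E\big[u_J\,\mathbf 1(\{\tilde P_1,\dots,\tilde P_J\}\in\cdot\,)\big].$$
It has $|\omega'|<1$ and a finite expected number of atoms. Since $u_J$ depends only on $(S,\tilde P_1,\dots,\tilde P_J)$, normalizing (19) yields
$$\mathrm{PD}(\theta)\equiv\frac1D\,\mathcal T^\sharp+\Big(1-\frac1D\Big)\operatorname{Law}\big(\omega'\cup(1-|\omega'|)\omega''\big),\tag{21}$$
where $\omega''$ has law $\mathrm{PD}(\theta)$ and is independent of $\omega'$.

*Step 4: iteration.* In the last term of (21), the law of $Z$ depends on $\omega''$ only through the law of $Z(\omega'')$. We may therefore substitute (21) into itself. After $j$ rounds, the term still containing a Poisson-Dirichlet configuration has mass $(1-1/D)^j$, which tends to zero.

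In the limit we break off a geometric number of independent copies of $\omega'$, with mean $D-1$, each scaled to the mass then remaining. The rest is filled with a scaled copy of $\omega^\sharp$. The atoms broken off form $\omega^0$, and their expected number is finite. ■

## 6 The optimal urn.

Put $\rho=e^{-1/c_*}$, so that $\rho^a=1-p_*$. We want one atom at each scale $\rho^k$. Consider
$$f(t)=\Big(\frac{1+\rho t}{1+t}\Big)^a=\exp\Big(-a\int_0^\infty(1-e^{-tx})\frac{e^{-x}-e^{-x/\rho}}x\,dx\Big).$$
This is the Laplace transform of the innovation of the gamma autoregression (Gaver and Lewis (1980), Lawrance (1982)). That law is compound Poisson, with mass $\rho^a=1-p_*$ at zero.

Let $U,U_0,U_1,\dots$ be iid with this law conditioned to be positive. Thus
$$\psi(t):=\mathbb Ee^{-tU}=1-\frac{1-f(t)}{p_*}.$$
The variable $U$ has finite mean and a bounded density, so $\mathbb E|\log U|<\infty$. It also charges every neighborhood of zero. Let $\mathcal T_*$ be the law of
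$$\{\rho^kU_k:k\ge0\}.$$
The total mass of this configuration is a.s. finite, and is arbitrarily small with positive probability.

With this choice a color of probability $p_*$ receives exactly a Gamma$(a)$ mass, as it does under $\mathcal G$. This exact match is what allows us to reach the critical constant itself.

**Lemma 9** *The function $F_*=\hat{\mathcal T}_*/\hat{\mathcal G}$ is admissible.*

**Proof.** Work in the sector $|\arg t_i|<3\pi/4$, where
$$F_*(t)=\exp\Big(\theta\sum_ip_i\log(1+t_i)\Big)\prod_{k\ge0}\Big(\sum_ip_i\psi(\rho^kt_i)\Big).$$
The product converges locally uniformly. By polynomial approximation in $z_i=\log t_i$, it follows that $F_*$ is a locally uniform limit of polynomials in the $\pi_r$. It remains to show that $F_*$ is bounded and that $t_i\partial F_*/\partial t_i=O(|t_i|^{-\gamma})$ when all $|t_j|>1$.

For a scalar $t$ in the sector put $\delta(t)=\min(|t|,1/|t|)$. Then $\sum_{k\ge0}\delta(\rho^kt)\le C$. The function $\log f$ is bounded, and
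$$\log f(t)=O(|t|),\qquad\log f(t)=\log(1-p_*)+O(1/|t|),\qquad t(\log f)'(t)=O(\delta(t)).\tag{22}$$
Put $r_i=p_i/p_*$. Since $\prod_{k\ge0}f(\rho^kt)=(1+t)^{-a}$, we have
$$F_*(t)=\prod_{k\ge0}q(\rho^kt),\qquad q(t)=\frac{1-\sum_ir_i(1-f(t_i))}{\prod_if(t_i)^{r_i}} .\tag{23}$$
The function $q$ is an entire function of the bounded quantities $\log f(t_i)$. Let $I(t)=\{i:|t_i|>1\}$ and $p_I=\sum_{i\in I}p_i$. By (22),
$$q(t)=q_{I(t)}+O\Big(\sum_i\delta(t_i)\Big),\qquad q_I=\frac{1-p_I}{(1-p_*)^{p_I/p_*}} .$$
Here $q_\emptyset=1$. For nonempty $I$ we have $p_I/p_*\ge1$, so Bernoulli's inequality gives $0\le q_I\le1$, with $q_I<1$ when $p_I>p_*$. Choose $\lambda\in(0,1)$ which bounds all the latter values. The product (23), with or without any one of its factors, is then bounded in modulus by
$$C\lambda^{k(t)},\qquad k(t)=\#\{k\ge0:p_{I(\rho^kt)}>p_*\}.\tag{24}$$
In particular $F_*$ is bounded. Now differentiate (23) term by term. By (22), $t_i\partial q/\partial t_i=O(\delta(t_i))$.

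Suppose first that $p_i>p_*$, or that $|t_j|\ge|t_i|^{1/2}$ for some $j\ne i$. Then $k(t)\ge\frac12c_*\log|t_i|$, and (24) gives the required estimate.

Otherwise $r_i=1$ and $|t_j|<|t_i|^{1/2}$ for all $j\ne i$. As $r_i=1$, the function $q$ is identically one when $\log f(t_j)=0$ for all $j\ne i$. Thus
$$t_i\frac{\partial q}{\partial t_i}=O\Big(\delta(t_i)\sum_{j\ne i}|t_j|\Big)$$
throughout the product of sectors, and
$$\Big|t_i\frac{\partial F_*}{\partial t_i}\Big|\le C\sum_{k\ge0}\delta(\rho^kt_i)\,\rho^k|t_i|^{1/2}\le C|t_i|^{-1/2}(1+\log|t_i|).$$
This proves (3). ■

We also use a theorem of Karlin (1967); see Gnedin *et al.* (2007). Suppose that a fixed probability sequence with infinitely many positive terms satisfies
$$\#\{j:P_j\ge x\}\sim x^{-\alpha}\ell(1/x)\qquad(x\downarrow0),$$
where $0\le\alpha<1$ and $\ell$ is slowly varying. Then an iid sample from it has $K_n\sim\Gamma(1-\alpha)n^\alpha\ell(n)$ a.s.

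**Proof of Theorem 2 (ii).** Apply Proposition 8 to $\mathcal T_*$. Attach to the frequencies (10) iid locations from a diffuse $\nu$ with $\nu(A_j)=p_j$. The masses of the islands are Dirichlet$(\theta p)$, so sampling gives an exchangeable lift.

Since $\log U_k=o(k)$ a.s., the number of atoms $\rho^kU_k$ exceeding $x$ is asymptotic to $c_*\log(1/x)$. This remains true after conditioning on an event of positive probability, rescaling, and adding finitely many atoms. Karlin's theorem, applied conditionally on $P$, gives $K_n/\log n\to c_*$ a.s.

Let $k_n=\lceil c_*\log n\rceil$, so that $n\rho^{k_n}\le1$. Then
$$K_n\le\#\omega^0+k_n+1+K_n',$$
where $K'_n$ counts the sampled atoms of $\omega^\sharp$ with index $k>k_n$. The frequency in $P$ of the atom with index $k$ is at most $\rho^kU_k/U_0$. Removing the conditioning on the total mass costs a constant factor. Hence, with unconditioned $U_0$ and $U_1$,
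$$\mathbb EK_n'\le C\sum_{j\ge1}\mathbb E\min(1,\rho^jU_1/U_0)\le C\big(1+\mathbb E\log^+(U_1/U_0)\big)<\infty .$$
So $\mathbb E(K_n-c_*\log n)^+$ is bounded in $n$. The negative part is bounded in mean by (1). ■

**Proof of Theorem 2 (iii).** Let $\mathcal T=\mathcal T_**\mathcal P$, where $\mathcal P$ is the law of a Poisson process with intensity
$$(c-c_*)\frac{e^{-x}}x\,dx\qquad\text{or}\qquad\frac{\alpha x^{-1-\alpha}}{\Gamma(1-\alpha)}\,dx .$$
The corresponding transforms $\hat{\mathcal P}$ are
$$\exp\Big(-(c-c_*)\sum_ip_i\log(1+t_i)\Big)\qquad\text{and}\qquad\exp\Big(-\sum_ip_it_i^\alpha\Big).$$
Both are admissible; for the second, take a half-strip with $\alpha v<\pi/2$. Thus $\hat{\mathcal T}/\hat{\mathcal G}=F_*\hat{\mathcal P}$ is admissible. Gamma and positive stable laws charge every neighborhood of zero, so $\mathcal T(|\omega|\le1)>0$. Proposition 8 again gives an exchangeable lift.

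By the strong law for Poisson processes, under $\mathcal T$ the number of atoms exceeding $x$ is a.s. asymptotic to $c\log(1/x)$ in the first case, and to $x^{-\alpha}/\Gamma(1-\alpha)$ in the second. Passing to (10) preserves the first asymptotic and multiplies the second by a finite positive random variable. Karlin's theorem completes the proof. ■

## 7 Conclusions.

For a Pólya urn with finitely many destinations, the probability of missing the rarest island determines, up to a bounded error, the least number of locations that a Pitman urn must create. For the classical urn with one ball of each of $m\ge2$ colors, the Blackwell-MacQueen rate $m\log n$ can be lowered to $\log n/\log(m/(m-1))$, and no further. When $m=2$ this is the rate given by the binary expansion of a uniform variable. Theorem 2 supplies a counterpart of that expansion for every Dirichlet distribution.

The lengths of the zero-blocks of a P-RUP are functions of its itinerary. Hence the beta-Stacy priors generated in Section 8 of [15] are also generated, exactly, by P-RUPs whose urns create locations at the minimal rate, and by P-RUPs whose urns create them at a power-law rate.

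Our construction gives no closed form for the prediction rule of the optimal urn. It also does not cover linear growth of $K_n$ in the exchangeable case, which requires a diffuse component in the directing measure.

## References

[1] J. E. Björnberg, C. Mailler, P. Mörters, and D. Ueltschi. Characterising random partitions by random colouring. *Electron. Commun. Probab.*, 25(4):1–12, 2020.

[2] D. Blackwell and J. B. MacQueen. Ferguson distributions via Pólya urn schemes. *Ann. Statist.*, 1:353–355, 1973.

[3] P. Etingof and E. Rains. On Cohen-Macaulayness of algebras generated by generalized power sums. With an appendix by M. Feigin. *Comm. Math. Phys.*, 347:163–182, 2016.

[4] D. P. Gaver and P. A. W. Lewis. First-order autoregressive gamma sequences and point processes. *Adv. in Appl. Probab.*, 12:727–745, 1980.

[5] G. Glaeser. Fonctions composées différentiables. *Ann. of Math.*, 77:193–209, 1963.

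[6] A. Gnedin, B. Hansen, and J. Pitman. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probab. Surv.*, 4:146–171, 2007.

[7] S. Karlin. Central limit theorems for certain infinite urn schemes. *J. Math. Mech.*, 17:373–401, 1967.

[8] R. M. Korwar and M. Hollander. Contributions to the theory of Dirichlet processes. *Ann. Probab.*, 1:705–711, 1973.

[9] G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2018.

[10] A. J. Lawrance. The innovation distribution of a gamma distributed autoregressive process. *Scand. J. Statist.*, 9:234–236, 1982.

[11] P. Muliere, P. Secchi, and S. G. Walker. Urn schemes and reinforced random walks. *Stochastic Process. Appl.*, 88(1):59–78, 2000.

[12] J. Pitman. Exchangeable and partially exchangeable random partitions. *Probab. Theory Related Fields*, 102(2):145–158, 1995; and Some developments of the Blackwell-MacQueen urn scheme. In *Statistics, probability and game theory*, pages 245–267. Inst. Math. Statist., Hayward, CA, 1996.

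[13] J. Pitman. *Combinatorial Stochastic Processes*, volume 1875 of *Lecture Notes in Math.* Springer, Berlin, 2006.

[14] J. Pitman. Random weighted averages, partition structures and generalized arcsine laws. arXiv:1804.07896, 2018.

[15] D. Spanò and P. Muliere. Reinforced urn processes based on Pitman sequences. Preprint.

[16] J. E. Steif and J. Tykesson. Generalized divide and color models. *ALEA Lat. Am. J. Probab. Math. Stat.*, 16, 2019. arXiv:1702.04296.
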